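# How Much Can a Reduced Precision Checker Save? A Tight Black-Box Bound for Analytic Operations

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Reduced precision checking examines the leading k bits of a result and tolerates a constant number of units of error in the last of them. We ask how much cheaper than a k-bit recomputation any such check can be. Consider an operation with one result and any number of operands that is bounded and analytic on a fixed complex neighborhood of its domain. We show that one known value and O(k²) calls to any such checker suffice to compute the operation to the checker's own accuracy. We construct operations that require Ω(k²) calls, so the bound is tight when the checker is used as a black box. The upper bound extends to residue checking of rounded results. If analyticity is weakened to a fixed number of bounded derivatives, exponentially many calls can be necessary.*

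## 1 Introduction

In this paper, we study how cheaply numerical errors can be detected. Our starting point is the reduced precision checking (RPC) of Zhang, Nathan, and Sorin [1]. Their checker sees only $k$ fraction bits of each number. It forms an integer discrepancy, *Diff*, and reports an error when *Diff* leaves a small range that does not depend on $k$.

Some of their checks run forward: they redo the operation in low precision and compare. Others run in reverse and never produce the result at all. A quotient, for instance, is checked by a multiplication, which is cheaper than a division. It is natural to hope that this idea saves much more on larger operations, such as special functions or determinants. Elsewhere in computing, checking appears to be far easier than recomputing. Examples are matrix products [2] and integer factorizations.

Prior work on RPC leaves three questions open. First, it gives no limit on what a better checker could save over forward checking. Second, it does not identify the properties of an operation on which such a limit would depend. Third, it raises, but does not settle, the question of how a residue checker could cope with rounding without help from the unit it checks [1, Section 12].

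Our contributions are as follows:

- We prove that every checker with a constant *Diff* bound, for every bounded analytic operation with one result, can be made to *compute* that operation from one known value in $O(k^2)$ calls. The checker may be randomized, and the bound is independent of the number of operands.
- We construct operations for which $\Omega(k^2)$ calls are necessary, although the result has only $k$ bits.
- We prove that predicting the residue of a rounded analytic result, for a suitable constant modulus, also yields the whole result in $O(k^2)$ calls.
- We show that analyticity, the small *Diff* bound, and the small number of results are each needed.

The bounds are asymptotic and their constants are large. They give no new cost bound for the five operations in [1], which already take $O(k^2)$ gates at $k$ bits. They limit how far the method can be improved on more expensive operations.

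## 2 Background and Notation

Throughout, $\varepsilon=2^{-k}$, and $\|\cdot\|$ is the maximum norm.

### 2.1 Operations

We fix the signs and exponents of the operands and scale the result by a fixed power of two. An **operation** is then a function $f:[0,1]^N\to\mathbb R^m$ of the operands' fractions, and errors are absolute. An **operand vector** is a point of the cube whose coordinates are multiples of $2^{-p}$. The main case is $m=1$.

For $0<\delta\le1$, we call $f$ **δ-analytic** if it extends holomorphically, with $\|f\|\le1$, to all points of $\mathbb C^N$ at distance less than $\delta$ from the cube.

After scaling, the basic operations on mantissas are δ-analytic for a constant $\delta$. A larger example is $e^{-4}\det(I+X/n)$ for an $n\times n$ matrix $X$, which is 1-analytic for every $n$. Indeed, when all $|X_{ij}|\le2$, each column of $I+X/n$ has squared length at most $1+8/n$, and Hadamard's inequality applies.

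### 2.2 Checkers

Let $1\le D\le2^k$. A **(k,D)-checker** takes an operand vector $x$ and a *grid value* $y\in(\varepsilon\mathbb Z)^m$, which represents the leading bits of the result. It answers only "accept" or "reject." We require two properties:

- For every $x$, it accepts at least one $y$, such as the truncated error-free result.
- It rejects whenever $\|y-f(x)\|>D\varepsilon$.

For a randomized checker, each required answer must have probability at least $2/3$, independently on each call.

The parameter $D$ plays the role of the *Diff* bound. The units of [1] for multiplication, division, square root, and same-sign addition are $(k+O(1),O(1))$-checkers. Our definition allows any internal design, including full access to the operands.

A **forward checker** computes some $y'$ within $D\varepsilon$ of $f(x)$ and accepts when $\|y-y'\|\le2D\varepsilon$. It accepts every value that a $(k,D)$-checker may accept, and it detects all errors above $3D\varepsilon$.

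An **anchor** is a grid value within $D\varepsilon$ of $f(0)$. It is a single constant that can be wired into a circuit.

When computing with a checker, we assume that

$$2^{-p}\le\delta D\varepsilon. \qquad\text{Eqn. (1)}$$

If $\delta$ is constant and $p\ge k-O(1)$, this holds after enlarging $D$ by a constant factor.

## 3 The Bounds and Their Challenges

Our first result turns any checker into an evaluator.

**Theorem 1.** *Let $f$ be δ-analytic and assume Eqn. (1). Given an anchor and a deterministic $(k,D)$-checker, one can compute $f(x)$ to within $D\varepsilon$, for any operand vector $x$, with at most*

$$670\,(10D+1)^m\,k^2/\delta$$

*calls. For $m=1$ and a randomized checker, $O(D\log(2D)\,k^2/\delta)$ calls succeed with probability at least $2/3$. The algorithms use no other information about $f$.*

**Corollary 1.** *Fix $\delta$ and $D\ge1/\delta$, and let $m=1$ and $p\ge k$. If a δ-analytic operation has a deterministic $(k,D)$-checker with $G$ two-input gates, then it has a forward checker with $O\big(k^2(G+Np+k^3)\big)$ gates.*

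Here $Np$ is just the length of the input. For example, take $p=k$ and the determinant of Section 2.1. It has checkers of size $n^2\,\mathrm{poly}(k,\log n)$ with constant $D$ only if it can be evaluated to within $O(2^{-k})$ by circuits of that same form of size.

The second result concerns residue checking. Here $k$ is the precision of the delivered result.

**Theorem 2.** *Let $f$ be δ-analytic, and let $Y(x)$ be an integer vector with $\|\varepsilon Y(x)-f(x)\|\le\varepsilon/2$ for each operand vector $x$. Let $M\ge2.8+3\cdot2^{k-p}/\delta$ be an integer. Given $Y(0)$, one can compute $Y(x)$ exactly from at most $670k^2/\delta$ parallel calls to a unit that returns $Y\bmod M$.*

Thus any $M\ge6/\delta$ works when $p=k$, and $M=3$ works when $p\ge k+\log_2(15/\delta)$.

The third result shows that Theorem 1 cannot be improved.

**Theorem 3.** *There are absolute constants $c>0$ and $k_0$ with the following property. For $p\ge k\ge k_0$, $m\ge1$, and $1\le D\le2^{k/4}$, there is a family of 1-analytic operations $f:[0,1]\to\mathbb R^m$, each with anchor $0$ and a deterministic $(k,D)$-checker. Any randomized algorithm that accesses only the checker, and finds $f(1)$ to within $kD\varepsilon$ with probability at least $2/3$ on every member, makes at least*

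$$c\,(D/9)^m\,k^2$$

*calls in the worst case. When $D=1$, the checkers accept every grid value obtained by rounding the true result to nearest.*

For deterministic checkers with $m=\delta=1$ and $D\le2^{k/4}$, the optimal number of calls is therefore $\Theta(Dk^2)$. For fixed $D\ge10$ and growing $m$, it is $2^{\Theta(m)}k^2$.

The proofs must overcome three challenges.

### 3.1 Challenge #1: A Rejection Has No Direction

The checker does not say whether a value is too large or too small, so binary search is unavailable. Blind guessing takes about $2^k$ calls. We instead move the operands gradually from $0$ to $x$. At each step we predict the next result from earlier ones, and the checker selects among a few nearby candidates.

### 3.2 Challenge #2: Predicting from Inexact Values

Using the previous result as the prediction would take about $2^k$ steps. High-degree extrapolation permits longer steps, but it usually amplifies the errors in the earlier values. It also needs a history, and we begin with one value. Section 4 controls the amplification, and Section 5.1 builds the history.

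### 3.3 Challenge #3: Counting Bits Is Not Enough

A call returns one bit and the result has $k$ bits, so counting proves only $\Omega(k)$. To obtain $\Omega(k^2)$, we must force an algorithm to discover the operation along the way to the point it cares about. We must also account for what it learns from rejections.

## 4 Axioms

As in [1], we collect under this heading the elementary facts that we use repeatedly. Each is proved.

Let $f$ be δ-analytic, let $x$ lie in the cube, and let $\|u\|\le1$. The function $t\mapsto f(x+tu)$ is bounded by 1 on the disk $|t|<\delta$, so Cauchy's estimate applies.

**Axiom 1:** Its $r$-th derivative at $0$ has norm at most $r!/\delta^r$. In particular, $\|f(x)-f(x')\|\le\|x-x'\|/\delta$ on the cube.

To predict a value, we look back by distances that grow quadratically. This filter is due to Güntürk [3]. For $0\le j\le d$, let

$$n_j=1+9j^2,\qquad w_j=\prod_{0\le i\le d,\ i\ne j}\frac{n_i}{n_i-n_j}.$$

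The $w_j$ are the Lagrange weights for evaluating a polynomial at $0$ from its values at the $n_j$.

Let $P=\prod_{i=1}^d\big(1+\frac1{9i^2}\big)\le e^{\pi^2/54}$. Then $\prod_i n_i=9^d(d!)^2P$ and $w_0=P$. For $j\ge1$,

$$\prod_{i\ne j}|i^2-j^2|=j!\,(d-j)!\cdot\frac{(d+j)!}{2\,j!},$$

and hence

$$|w_j|=\frac{2P}{n_j}\cdot\frac{(d!)^2}{(d-j)!\,(d+j)!}\le\frac{2P}{9j^2}.$$

**Axiom 2:** For every $d$, $\ \sum_j|w_j|\le e^{\pi^2/54}(1+\pi^2/27)<5/3$.

Now fix an operand vector $x$ and put $\varphi(t)=f(tx)$. Suppose that $d\le k$, $h>0$, and $n_dh\le t\le1$. Apply the Lagrange remainder formula to each component. By Axiom 1, the extrapolation error is at most $\delta^{-(d+1)}\prod_j(n_jh)$. Also $n_j\le10k^2$.

**Axiom 3:** $\ \big\|\varphi(t)-\sum_jw_j\,\varphi(t-n_jh)\big\|\le(10k^2h/\delta)^{d+1}$.

## 5 Computing with a Checker

In this section we prove Theorem 1 for deterministic checkers, and then Corollary 1. Appendix A treats randomized checkers.

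We visit an increasing sequence of points $t$, ending at $1$. At each we record a grid value $y(t)$ close to $\varphi(t)$. Initially only $t=0$ has been visited, and $y(0)$ is the anchor.

### 5.1 The Schedule

Let $h_0$ be the largest power of two not exceeding $\delta/(160k^2)$. We run stages $s=k+1,k,\dots,1$. Stage $s$ uses the step and degree

$$h_s=2^{-s}h_0,\qquad d_s=\lfloor k/s\rfloor .$$

It visits $t=ih_s$ for $i=9d_s^2+1,\dots,I_s$, where $I_s=18d_{s-1}^2$ for $s\ge2$ and $I_1=1/h_1$. All these points lie in $[0,1]$.

When stage $s$ begins, the points $ih_s$ with $0\le i\le9d_s^2$ have already been visited. This holds for the first stage because $d_{k+1}=0$. It passes from stage $s$ to stage $s-1$ because $h_{s-1}=2h_s$. Thus, whenever we reach a point $t$, all of $y(t-n_jh_s)$, $0\le j\le d_s$, are available.

The number of steps is at most

$$\sum_{s=2}^{k+1}\frac{18k^2}{(s-1)^2}+\frac1{h_1}\le30k^2+\frac{640k^2}\delta\le\frac{670k^2}\delta. \qquad\text{Eqn. (2)}$$

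Because $s(d_s+1)\ge k+1$, the error in Axiom 3 is at most $(2^{-s}/16)^{d_s+1}\le\varepsilon/32$ in every stage.

Our **prediction** $z(t)$ is the sum $\sum_jw_j\,y(t-n_jh_s)$, computed to within $\varepsilon/32$. It satisfies

$$\|z(t)-\varphi(t)\|\le\sum_j|w_j|\,\big\|y(t-n_jh_s)-\varphi(t-n_jh_s)\big\|+\frac\varepsilon{16}. \qquad\text{Eqn. (3)}$$

### 5.2 One Step

The point $tx$ need not be an operand vector, so we round it to a nearest one, $x(t)$. Note that $x(1)=x$. By Axiom 1,

$$\|f(x(t))-\varphi(t)\|\le2^{-p-1}/\delta. \qquad\text{Eqn. (4)}$$

By Eqn. (1), this is at most $D\varepsilon/2$. Every value accepted at $x(t)$ is therefore within $1.5D\varepsilon$ of $\varphi(t)$.

We maintain the invariant $\|y(t)-\varphi(t)\|\le1.5D\varepsilon$, which the anchor satisfies. By Eqn. (3) and Axiom 2, every value accepted at $x(t)$ differs from $z(t)$ by at most

$$\tfrac53\cdot1.5D\varepsilon+\tfrac{\varepsilon}{16}+1.5D\varepsilon<5D\varepsilon .$$

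We call the checker at $x(t)$ on all grid values within $5D\varepsilon$ of $z(t)$. There are at most $(10D+1)^m$ of them, and at least one is accepted. We record an accepted value as $y(t)$, which preserves the invariant.

The last value, $y(1)$, is accepted at $x$ itself, so it is within $D\varepsilon$ of $f(x)$. Eqn. (2) gives the stated number of calls. ∎

### 5.3 Circuit Size

The hypotheses of Corollary 1 imply Eqn. (1). The schedule and the weights do not depend on $x$, so we wire them in, together with the anchor. Each of the $O(k^2)$ steps has three costs:

- Updating $tx$ adds a shifted copy of $x$. With the rounding to $x(t)$, this takes $O(Np)$ gates.
- The prediction has at most $k+1$ terms, and recorded values have magnitude at most 2. Weights with $2k+6$ fraction bits therefore suffice, and the sum takes $O(k^3)$ gates.
- Selecting $y(t)$ takes $O(1)$ copies of the checker and $O(k)$ further gates.

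A final comparison turns this evaluator into a forward checker. ∎

> **Summary:** For an analytic operation with one result and constant $\delta$ and $D$, no checker saves more than a factor $O(k^2)$ over forward checking, apart from the additive overhead in Corollary 1.

## 6 Computing with a Residue Predictor

To prove Theorem 2, we reuse the schedule of Section 5.1 and aim to record $y(t)=\varepsilon Y(x(t))$ exactly. Let $a=\frac12+2^{k-p-1}/\delta$. By Eqn. (4), these values are within $a\varepsilon$ of $\varphi(t)$.

Suppose all earlier values were recorded correctly. Eqn. (3) and Axiom 2 give

$$\big\|z(t)/\varepsilon-Y(x(t))\big\|\le\frac{8a}3+\frac1{16}=\frac12\left(\frac{67}{24}+\frac83\cdot\frac{2^{k-p}}\delta\right)<\frac M2 .$$

Each component of $Y(x(t))$ is therefore the unique integer in its residue class at distance less than $M/2$ from the scaled prediction. By induction we recover $Y(x(1))=Y(x)$. The operand vectors $x(t)$ do not depend on any answer, so all residues can be requested at once. ∎

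> **Summary:** For the moduli in Theorem 2, a unit that predicts the residue of a rounded analytic result from the operands alone can compute the entire result in $O(k^2/\delta)$ parallel calls.

## 7 Operations That Need k² Calls

We now prove Theorem 3. The operation will be a sum of $\Theta(k^2)$ random terms. Each term is small to the left of its own position and grows rapidly to the right. The checker uses its tolerance to conceal each term until that position is reached.

### 7.1 Bounding Progress

We first show that an algorithm advances slowly when long jumps rarely succeed.

**Lemma 1.** *Let $\sigma_1,\dots,\sigma_{2K}$ be independent random vectors. Suppose that every possible call $u$ has a level $\ell(u)\in\{0,\dots,2K\}$, and that its answer is determined by $\sigma_1,\dots,\sigma_{\ell(u)}$. Suppose also that, for $0\le i<\ell(u)$,*

$$\Pr[u\text{ is accepted}\mid\sigma_1,\dots,\sigma_i]\le q(\ell(u)-i),$$

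*where $V=\sum_{\Delta\ge1}\Delta^2q(\Delta)$ is positive and finite. For any deterministic algorithm limited to $K/(8V)$ calls, there is a function $F$ such that its output equals $F(\sigma_1,\dots,\sigma_K)$ with probability at least $1/2$.*

*Proof.* Define *run $i$* to be the run of the algorithm in which calls of level at most $i$ are answered truthfully and all others are rejected. This run depends only on $\sigma_1,\dots,\sigma_i$. Let $F$ be the output of run $K$. It suffices to show that, with probability at least $1/2$, the true run has no accepted call of level $K$ or more.

For $0\le i<K$, let $u_{i,1},u_{i,2},\dots$ be the calls that run $i$ makes after its first accepted call of level exactly $i$. The list is empty if there is no such call. For $i=0$, we instead list all calls of run $0$. Put $\Delta_{i,r}=\ell(u_{i,r})-i$ and

$$Z_i=\sum_r\Delta_{i,r}\cdot\mathbf 1\big[\Delta_{i,r}>4Vr\ \text{ and the true answer to }u_{i,r}\text{ is accept}\big].$$

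Once $\sigma_1,\dots,\sigma_i$ are fixed, the list is fixed. Hence

$$\mathbb E Z_i\le\sum_{r\ge1}\ \sum_{\Delta>4Vr}\Delta\,q(\Delta)\le\sum_{\Delta\ge1}\frac{\Delta}{4V}\,\Delta\,q(\Delta)=\frac14. \qquad\text{Eqn. (5)}$$

In the true run, define the *frontier* as the largest level accepted so far, initially $0$. Suppose that the frontier arrives at $i<K$ and next moves, $r$ calls later, to $i+\Delta$. Every earlier call of level above $i$ was rejected. The true run and run $i$ thus make the same calls up to and including this one, so this call is $u_{i,r}$. Either $\Delta\le4Vr$, or $\Delta$ is a term of $Z_i$. In both cases,

$$\Delta\le4Vr+Z_i .$$

Suppose the frontier reaches $K$ or more. We sum this inequality over its moves up to that time. The values $r$ total at most $K/(8V)$, so

$$K\le\frac K2+\sum_{i<K}Z_i .$$

By Eqn. (5) and Markov's inequality, this has probability at most $1/2$. ∎

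### 7.2 The Operations

We use the entire function

$$S(z)=\left(\frac{\sinh\sqrt z}{\sqrt z}\right)^4=\left(\sum_{n\ge0}\frac{z^n}{(2n+1)!}\right)^4 .$$

It has three properties:

1. For complex $z$, $\ |S(z)|\le e^{4\sqrt{|z|}}$.
2. For $v\ge0$, $S$ is increasing and $S(v)\ge(1+v/6)^4$.
3. For $v>0$, $\ 0\le S(-v)=(\sin\sqrt v/\sqrt v)^4\le\min(1,v^{-2})$.

Let $K=\lfloor k/16\rfloor^2$, and draw $\sigma_1,\dots,\sigma_{2K}$ independently and uniformly from $[-1,1]^m$. Define

$$f(t)=\frac{D\varepsilon}{12}\sum_{j=1}^{2K}\sigma_j\,S(2Kt-j). \qquad\text{Eqn. (6)}$$

If a complex $t$ is within distance 1 of $[0,1]$, then $|2Kt-j|\le4K$. By property 1,

$$\|f(t)\|\le2^{-3k/4}\,K\,e^{8\sqrt K}\le2^{-3k/4}\,K\,e^{k/2}.$$

Because $e^{1/2}<2^{3/4}$, this is at most 1 for large $k$. So every such $f$ is 1-analytic.

### 7.3 The Checkers

Let $g(t)$ be the sum in Eqn. (6) restricted to $j\le\lfloor2Kt\rfloor$. By property 3,

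$$\|f(t)-g(t)\|\le\frac{D\varepsilon}{12}\Big(1+\sum_{n\ge1}n^{-2}\Big)\le\frac{D\varepsilon}4. \qquad\text{Eqn. (7)}$$

The checker accepts $(t,y)$ exactly when $\|y-g(t)\|\le3\varepsilon/4$.

It accepts a grid value nearest to $g(t)$. By Eqn. (7), every accepted value is within $3\varepsilon/4+D\varepsilon/4\le D\varepsilon$ of $f(t)$. It is therefore a $(k,D)$-checker. When $D=1$, Eqn. (7) also shows that it accepts every grid value within $\varepsilon/2$ of $f(t)$. Since $g(0)=0$, the value $0$ is an anchor.

### 7.4 The Number of Calls

Give the call $(t,y)$ the level $\lfloor2Kt\rfloor$. Its answer depends only on the $\sigma_j$ up to that level.

Suppose the level is $i+\Delta$ with $\Delta\ge1$, and fix every $\sigma_j$ except $\sigma_{i+1}$. By property 2, the coefficient of $\sigma_{i+1}$ in $g(t)$ is at least $D\varepsilon S(\Delta-1)/12$. The components of $g(t)$ are then independent and uniform on intervals of length at least $D\varepsilon S(\Delta-1)/6$. Acceptance requires each to fall in a given interval of length $3\varepsilon/2$. Its probability is at most

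$$\left(\frac9{D\,S(\Delta-1)}\right)^m\le\frac{(9/D)^m}{S(\Delta-1)}=:q(\Delta).$$

The same bound holds after averaging over the later $\sigma_j$. By property 2, $V=C(9/D)^m$ for a finite absolute constant $C$.

Consider an algorithm limited to $K/(8V)$ calls, and fix its random choices. By Lemma 1, its output is $F(\sigma_1,\dots,\sigma_K)$ with probability at least $1/2$. The coefficient of $\sigma_{K+1}$ in $f(1)$ is $D\varepsilon S(K-1)/12$. Looking at a single component gives

$$\Pr\big[\|F-f(1)\|\le kD\varepsilon\big]\le\frac{12k}{S(K-1)}.$$

For large $k$ this is at most $1/10$, so the algorithm succeeds with probability at most $3/5$. The same bound holds on average over its random choices. On some member of the family, it therefore succeeds with probability less than $2/3$.

A correct algorithm must make more than $K/(8V)\ge c\,(D/9)^mk^2$ calls. ∎

One can view the checker's answers as a read-only table that describes the operation. Checking a result then reads one bit, while any evaluator for the family must read $\Omega(k^2)$ bits when $m=D=1$.

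> **Summary:** For one result and constant $\delta$ and $D$, the optimal number of black-box calls is $\Theta(k^2)$.

## 8 Why the Hypotheses Are Needed

Theorem 3 already gives exponential lower bounds when $D$ is exponentially large, or when $D\ge10$ and there are many results. We now consider analyticity, and then give an example with large $D$ that involves no black box.

### 8.1 Finitely Many Bounded Derivatives

**Theorem 4.** *Fix an integer $\nu\ge5$. There is a family of $C^\infty$ functions $f:[0,1]\to\mathbb R$, with $f(0)=0$ and derivatives of orders $0,\dots,\nu$ bounded by 1, for which finding $f(1)$ to within $\varepsilon$ with probability $2/3$ takes $\Omega(2^{k/\nu})$ checker calls. This holds for the checker that accepts exactly when $|y-f(t)|\le\varepsilon/2$.*

*Proof.* Let $K=\lfloor2^{k/\nu}/2\rfloor$, so that $(2K)^{-\nu}\ge\varepsilon$. Choose a smooth function $b$, supported in $(0,1)$, with $0\le b\le1$ and $\int b=1/2$. For independent uniform $\sigma_j\in[-1,1]$, set

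$$f(t)=\int_0^t\frac{(t-v)^{\nu-1}}{(\nu-1)!}\sum_{j=1}^{2K}\sigma_j\,b(2Kv-j+1)\,dv .$$

The bumps have disjoint supports, so $|f^{(\nu)}|\le1$. The lower derivatives vanish at $0$ and are therefore also bounded by 1.

Give $(t,y)$ the level $\lceil2Kt\rceil$. The value $f(t)$ depends only on the $\sigma_j$ up to that level. At level $i+\Delta$ with $\Delta\ge3$, we have $t-v\ge(\Delta-2)/(2K)$ throughout bump $i+1$. The coefficient of $\sigma_{i+1}$ in $f(t)$ is thus at least

$$\frac{\varepsilon\,(\Delta-2)^{\nu-1}}{2\,(\nu-1)!}.$$

Lemma 1 applies with $q(1)=q(2)=1$ and $q(\Delta)=(\nu-1)!/(\Delta-2)^{\nu-1}$ for $\Delta\ge3$. Since $\nu\ge5$, the sum $V$ is a finite constant. As in Section 7.4, an algorithm limited to $K/(8V)$ calls succeeds with probability at most $1/2+2q(K)$, which is less than $2/3$ for large $k$. ∎

### 8.2 A Large Diff Bound

Let $Z$ be an $n$-bit product of two primes, and let $A$ be the smaller one. The operation $f(t)=tA/2^n$ is 1-analytic and has anchor $0$. Take $p=k=2n+3$ and $D=2^{n+1}$, so that $D\varepsilon=2^{-n-2}$. The following $(k,D)$-checker needs only $Z$ and runs in polynomial time:

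- If $t\le2^{-n-2}$, accept when $0\le y\le2^{-n-2}$.
- Otherwise, let $A'$ be the integer nearest to $2^ny/t$. Accept when $1<A'\le\sqrt Z$, $A'$ divides $Z$, and $|y-tA'/2^n|\le\varepsilon/2$.

It accepts the correctly rounded result. In the second case, this is because that result has $|2^ny/t-A|\le1/4$. Yet finding $f(1)$ to within $D\varepsilon$ factors $Z$.

The ranges for *Diff* in [1] are independent of $k$. That property excludes this kind of example and ties checking to recomputation.

## 9 Related Work

The closest work on error detection is [1], which builds on RPC for adders [4] and multipliers [5]. Those papers construct and evaluate particular checkers. Lipetz and Schwarz [6] describe residue checking in floating point units. Theorem 2 concerns predictors that see only the operands, and it does not apply to designs that receive rounding information from the unit.

Valiant [7] compared checking with evaluating for discrete problems. Ar, Blum, Codenotti, and Gemmell [8] constructed checkers for approximate real computations. We know of no earlier general reduction from evaluation to accept/reject checking for analytic operations.

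Our upper bounds borrow two ideas from signal processing. The filter in Axiom 2, with its bounded sum of weights, comes from Güntürk's work on sigma-delta quantization [3]. Recovering a bandlimited signal from its residues was studied by Bhandari, Krahmer, and Raskar [9], and by Romanov and Ordentlich [10], who predict each sample and then unwrap it. Section 6 adapts that method. What we add is the use of a checker to correct the predictions, and a schedule that starts from one value at a total cost of $O(k^2)$.

Demanet and Townsend [11] determine how accurately an analytic function can be extrapolated from a fixed set of inexact samples. Their lower bound uses a function that is small on an interval and grows outside it, as each term of Eqn. (6) does. It does not concern adaptive calls beyond that interval. Classical entropy estimates [12] show that describing a *whole* bounded analytic function to $k$ bits takes $\Theta(k^2)$ bits. Theorem 3 shows that, through a checker, a *single value* can be just as costly. Tracking a frontier is a familiar technique in black-box lower bounds for optimization, for example [13]. Lemma 1 amortizes the rare long jumps, which avoids the logarithmic loss of a union bound.

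## 10 Conclusions

We have determined how much a reduced precision checker can save over recomputation, measured in black-box calls. For bounded analytic operations with one result and a constant *Diff* bound, the factor is $\Theta(k^2)$, however many operands there are. Beyond the overhead in Corollary 1, larger savings must come from checking many results together, from reading bits far below the tolerance, or from operations that are not δ-analytic for a constant $\delta$.

Our matching example is a query lower bound and does not separate circuit sizes. It also uses the checker's freedom between half a unit and one unit of error. We do not know whether $\Omega(k^2)$ calls remain necessary for analytic operations when only correctly rounded results are accepted.

## Appendix A: Randomized Checkers

Here $m=1$. Repeating every call $O(\log k)$ times would cost an extra logarithmic factor. We avoid it by allowing occasional mistakes and showing that their effect decays.

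We keep the schedule and the prediction of Section 5.1. At a point $t$, call a grid value *bad* if it is more than $D\varepsilon$ from $f(x(t))$. Fix a value $y^*$ that is accepted with probability at least $2/3$. It is not bad. Every value that is not bad lies within $1.5D\varepsilon$ of $\varphi(t)$.

We search in rounds $r=1,2,\dots$. Round $r$ tests the grid values within $2^rD\varepsilon$ of $z(t)$, of which there are at most $3\cdot2^rD$. Each test takes the majority of $O(r+\log D)$ calls. We use enough calls that a given bad value passes, or $y^*$ fails, with probability at most $32^{-r}/(3D)$. We record the first value that passes. Round $r$ therefore returns a bad value with probability at most $16^{-r}$.

**Accuracy.** Let

$$\xi(t)=\frac{|y(t)-\varphi(t)|}{D\varepsilon},\qquad\eta(t)=\frac{|z(t)-\varphi(t)|}{D\varepsilon}.$$

A value returned in round $r$ has $\xi\le\eta+2^r$. Conditioning on all earlier steps gives

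$$\mathbb E[\xi^2\mid\text{earlier steps}]\le\frac94+\sum_{r\ge1}16^{-r}\cdot2(\eta^2+4^r)\le3+\frac{2\eta^2}{15}.$$

We claim that $\mathbb E\xi^2\le9$ at every visited point. This holds at the anchor. If it holds at all earlier points, then Eqn. (3), Axiom 2, and Minkowski's inequality give $(\mathbb E\eta^2)^{1/2}\le5+1/16<6$. Hence $\mathbb E\xi^2\le3+72/15<9$.

**Cost.** Round $r$ uses $O(4^rD\log(2D))$ calls. Let $r_0\ge1$ be the least integer with $2^{r_0}\ge\eta+3/2$. Every round from $r_0$ onward includes $y^*$, so a round $r>r_0$ is reached with conditional probability at most $32^{-(r-1)}$. The conditional expected cost of a step is thus $O\big((1+\eta^2)D\log(2D)\big)$. Since $\mathbb E\eta^2<36$, Eqn. (2) bounds the expected total by $O(D\log(2D)\,k^2/\delta)$.

We stop if the number of calls exceeds ten times this bound, which happens with probability at most $1/10$. The final value is bad with probability at most $\sum_r16^{-r}=1/15$. The algorithm therefore succeeds with probability at least $5/6$. This completes the proof of Theorem 1. ∎
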